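# Rescaling Algorithms for Linear Programs Beyond the 1/n Tolerance

Claude

*Autonomous unpublished manuscript*

**Abstract**

The rescaled perceptron of Dunagan and Vempala solves a system of $m$ linear inequalities in $\mathbb{R}^n$ by repeatedly stretching the constraints along a vector that violates each of them by at most $\sigma=1/(32n)$. We ask whether so small a tolerance is needed. For their algorithm it is: already with $\sigma=4/n$, it can take $\exp(n^{\Omega(1)})$ iterations on an input of polynomial size. The barrier, however, comes from the way the vector is found. If it is found by a proximal step, stretching along it works with $\sigma$ of order $n^{-3/4}$, as long as $\log m=O(\sqrt n)$. If one vector is also remembered between iterations, $\sigma$ of order $(n\log m)^{-1/2}$ is enough. This improves the running time of rescaled perceptron methods by a factor of about $\sqrt n$.

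## 1 Introduction

Linear programming reduces to finding a solution of

$$Ax>0,$$

where $A$ is a real $m\times n$ matrix with rows $a_1,\dots,a_m$. Write $\bar x=x/\|x\|$. The difficulty of the system is measured by its *radius*

$$\rho(A)=\max_{\|z\|=1}\ \min_i\ \bar a_i\cdot z .$$

A maximizer $z$ is called a *center*, and the radius of the input is denoted by $\rho_0$.

Dunagan and Vempala [8] showed that approximate solutions can be used to enlarge the radius. Starting from a random unit vector, they project onto violated constraints, as in [1, 5], until $\bar a_i\cdot\bar x\ge-\sigma$ for all $i$. They then replace $A$ by $A(I+\bar x\bar x^T)$. With tolerance $\sigma=1/(32n)$, about $n$ such rescalings double the radius. The tolerance governs the cost of each one: about $1/\sigma^2$ projections, or about $1/\sigma$ steps of an accelerated method.

An accuracy of $1/n$ recurs in later work. The method was extended to general cones in [4], and deterministic rescalings based on short convex combinations of the rows were given in [17, 9, 7]. Chubanov's method [6] is a close relative, and rescaled perceptrons remain in use for private linear programming [19]. The best time bound we know for this family is $\tilde O(mn^3\log(1/\rho_0))$, due to Hoberg and Rothvoss [9] and to Dadush, Végh and Zambelli [7]. Both need a combination of length $O(1/n)$ before they rescale. (The notation $\tilde O$ hides powers of $\log(mn)$.)

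Yet near-feasibility only becomes vacuous at $\sigma\approx\sqrt{(\log m)/n}$, where a random vector already has the property. Can anything in between be used? We prove three results.

- The algorithm of [8] cannot use it. For every $\sigma$ between $4/n$ and $n^{-2/3}$, a legal choice of violated constraints keeps it running for $\exp(n^{0.01})$ iterations, on an input with polynomially many rows and inverse polynomial radius (Theorem 4.2). So the tolerance in [8] is right up to a constant factor.
- Suppose the projections are replaced by one proximal step from the random start. Then stretching along the output works with $\sigma=n^{-3/4}/200$, provided $\ln(2m)\le\sqrt n$ (Theorem 3.5). As in [8], an iteration depends only on the current matrix.
- With one vector of memory, $\sigma=\Theta((n\log m)^{-1/2})$ works (Theorem 3.7). Here the tolerance is measured against the unit random vector added in each iteration.

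Both algorithms make $O(n\log(2/\rho_0))$ rank-one rescalings in expectation, and neither inverts a matrix. The second takes expected time $\tilde O(mn^{5/2}\log(2/\rho_0))$ (Theorem 3.8). Cutting-plane and interior-point methods remain faster [11, 12]. We do not know whether the exponent $3/4$ is the best possible for the first algorithm.

The positive results rest on a refinement of the main lemma of [8]. A rescaling along $x$ does not lose $\sigma$ in the logarithm of the radius. It loses only $\sigma$ times the largest *positive* value of $\bar a_i\cdot x$. A long sequence of projections can make that value close to one. A proximal step is a Lipschitz function of the random start, so it can do this only through its mean. We show that the rescalings themselves keep the mean small on average, and that memory removes it from the stretching direction altogether.

## 2 The Algorithms

We assume $m,n\ge2$ and $\rho_0>0$. Time is counted in operations on real numbers, including powers, roots and Gaussian samples.

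Let $q=\max\{2,\lceil\ln m\rceil\}$. For the current matrix $A$, define

$$V(x)=\Big(\sum_i\max\{0,-\bar a_i\cdot x\}^q\Big)^{1/q},\qquad P(u)=\arg\min_x\Big\{\|x-u\|^2+\frac{V(x)^2}{\sigma^2}\Big\}.$$

Thus $V(x)$ is at least the largest violation at $x$, and $P$ is a proximal map in the sense of Moreau [15]. We use two subroutines.

- $\mathrm{Improve}(u)$ returns a point of length at most $\|u\|$ within distance $\sigma/2$ of $P(u)$. Lemma 3.2 shows how to compute it.
- $\mathrm{Perceptron}(\tau)$ is the smooth perceptron of Soheili and Peña [18]. It makes $O(\sqrt{\log m}/\tau)$ deterministic steps of cost $O(mn)$, and finds $x$ with $Ax>0$ whenever $\rho(A)\ge\tau$.

> **Algorithm 1.**
>
> 1. Let $B=I$ and $\sigma=\frac1{200}\min\{n^{-3/4},(n\ln 2m)^{-1/2}\}$.
> 2. (Perceptron) If $\mathrm{Perceptron}(\sigma)$ finds a solution $x$, output $Bx$ and stop.
> 3. (Improvement) Draw a uniform unit vector $g$ and let $x=\mathrm{Improve}(g)$.
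> 4. (Rescaling) Multiply $A$ and $B$ on the right by $I+xx^T$. Return to step 2.

In the second algorithm, $c>0$ is a sufficiently small absolute constant. One execution of its step 3 is called an *epoch*.

> **Algorithm 2.**
>
> 1. Let $B=I$, $\sigma=c\,(n\ln 2m)^{-1/2}$, $\nu=10^{-4}$ and $N=n/\nu$.
> 2. (Perceptron) If $\mathrm{Perceptron}(cn^{-3/2})$ finds a solution $x$, output $Bx$ and stop.
> 3. Let $w=0$ and repeat $N$ times:
>
>    (a) (Improvement) Draw a uniform unit vector $g$ and let $x^\pm=\mathrm{Improve}(w\pm g)$.
>
>    (b) Let $d=(x^+-x^-)/2$ and replace $w$ by $(x^++x^-)/2$.
>
>    (c) (Rescaling) Multiply $A$ and $B$ on the right by $I+\nu dd^T$.
> 4. Return to step 2.

In both algorithms the current matrix is the input times $B$, so any output solves the input system.

## 3 Analysis

### 3.1 Ideas

A rescaling along $x$ raises $\ln\rho$ by about $(z\cdot x)^2\approx1/n$ and lowers it by about $\sigma h$, where $h=\max_i\bar a_i\cdot x$. The trivial bound $h\le1$ leads to $\sigma\approx1/n$. For a proximal step, concentration of measure gives $h\lesssim\|y\|+\sqrt{(\log m)/n}$, where

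$$y=\mathbf E\,P(g).$$

The mean $y$ can have constant length, as it does for the orthant. But stretching along a long mean moves the nearly feasible region towards a typical random vector. We record this with a second potential,

$$\Phi(A)=\mathbf E\ \min_x\Big\{\|x-g\|^2+\frac{V(x)^2}{\sigma^2}\Big\}\in[0,1].$$

As $\sigma\to0$, the quantity $n(1-\Phi)$ tends to the statistical dimension [2] of the feasible cone. In expectation, an iteration changes $\Phi$ by at most about $1/n-\|y\|^4/2$. Hence $\|y\|$ is $O(n^{-1/4})$ on average over a long run, and $\sigma\approx n^{-3/4}$ suffices.

Algorithm 2 stretches along a difference $d$, which has mean zero. Then $h$ is always small, but the gain $(z\cdot d)^2$ may vanish. When it does, $w$ is pushed in the direction of $z$. This cannot happen often, since $\|w\|$ grows only like the square root of the number of steps. Enlarging a body according to the fluctuations of random points, while moving an inner ball towards their mean, is also the idea behind the rounding procedure of [10].

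### 3.2 Proofs

The first two lemmas collect standard facts.

**Lemma 3.1 (Concentration on the sphere [14])** *If $g$ is a uniform unit vector in $\mathbb R^n$ and $f$ is 1-Lipschitz with $\mathbf Ef(g)=0$, then $\mathbf Ee^{tf(g)}\le e^{t^2/n}$ for all real $t$. Consequently, for $k\ge2$ such functions,*

$$\mathbf Ef_1^2\le\frac2n,\qquad \mathbf E\max_if_i\le2\sqrt{\frac{\ln k}n},\qquad\mathbf E\max_if_i^2=O\Big(\frac{\ln k}n\Big).$$

**Lemma 3.2** *Let $x=P(u)$.*

*(a) The map $P$ is 1-Lipschitz, and $\|x\|\le\|u\|$.*

*(b) If $Az\ge0$, then $z\cdot x\ge z\cdot u$.*

*(c) $V(x)^2/\sigma^2=x\cdot(u-x)$.*

*(d) $\mathrm{Improve}(u)$ takes $O\big(\sigma^{-1}\sqrt q\,\log(q(1+\|u\|)/\sigma)\big)$ steps of cost $O(mn)$.*

**Proof.** The proximal map of a convex function is 1-Lipschitz [15], and $P(0)=0$. This is (a). Moving from $x$ in the direction $z$ does not increase $V$, so it cannot decrease the distance to $u$. This is (b). For (c), differentiate the objective at $tx$ with respect to $t$, at $t=1$.

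For (d), we use the inequality $\|v+v'\|_q^2+\|v-v'\|_q^2\le2\|v\|_q^2+2(q-1)\|v'\|_q^2$, valid for $q\ge2$ [3]. The number $V(x)$ is the $\ell_q$ distance from $(\bar a_i\cdot x)_i$ to the nonnegative orthant. Using the nearest point for $x$ also for $x\pm p$, and $m^{1/q}\le e$, we get for all $x$ and $p$

$$V(x+p)^2+V(x-p)^2\le2V(x)^2+2e^2q\|p\|^2.$$

So the objective is smooth and strongly convex, with condition number $\kappa=O(q/\sigma^2)$. Nesterov's method [16] reduces the distance to the minimizer by a factor $\epsilon$ in $O(\sqrt\kappa\log(\kappa/\epsilon))$ gradient steps. Run it from the origin, and project the result onto the ball of radius $\|u\|$. $\square$

Next we follow the two potentials through one rescaling. In the next two lemmas,

$$\|x\|\le1,\qquad T=I+xx^T,\qquad T^{-1}=I-\kappa xx^T,\qquad\kappa=\frac1{1+\|x\|^2}\ge\frac12.$$

The first refines Lemma 3.3 of [8] by letting the shift of the center depend on $h$.

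**Lemma 3.3** *Let $A$ have center $z$ and radius $0<\rho\le\sigma\le1/10$. Suppose that $-\sigma\le\bar a_i\cdot x\le h$ for all $i$, where $\sigma\le h\le1$. Then*

$$\ln\rho(AT)\ge\ln\rho+\tfrac38(z\cdot x)^2-4\sigma h.$$

**Proof.** Let $\beta=\frac32(h-\sigma)$ and $z'=T^{-1}(z+\beta\rho x)$. Fix a row $a$ and put $s=\bar a\cdot x$. From $(s+\sigma)(s-h)\le0$ we get

$$1\le\|T\bar a\|\le1+\tfrac32s^2\le1+\beta s+\tfrac32\sigma h.$$

Therefore

$$T\bar a\cdot z'\ge\rho(1+\beta s)\ge\rho\,\big(1-\tfrac32\sigma h\big)\|T\bar a\|.$$

Since $\|T^{-1}x\|\le\frac12\le\|T^{-1}z\|$, we have $\|z'\|\le(1+\frac32\sigma h)\|T^{-1}z\|$. Also,

$$\|T^{-1}z\|^2=1-\kappa(1+\kappa)(z\cdot x)^2\le e^{-\frac34(z\cdot x)^2}.$$

Use $\bar z'$ as a candidate center of $AT$. The claim follows because $\ln\frac{1+t}{1-t}\le\frac83t$ for $0\le t\le0.15$. $\square$

**Lemma 3.4** $\ \Phi(AT)\le\Phi(A)-\frac12(x\cdot y)^2+\frac1n$, *where $y=\mathbf E\,P(g)$ is computed for $A$.*

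**Proof.** Regard $x$ as fixed. For a unit vector $g$, let $p=P(g)$ and try the point $T^{-1}p$ in the minimization for $AT$. The normalized row $T\bar a/\|T\bar a\|$ takes the value $\bar a\cdot p/\|T\bar a\|$ there. As $\|T\bar a\|\ge1$, the penalty term does not increase. The distance term changes by

$$\begin{aligned}\|T^{-1}p-g\|^2-\|p-g\|^2&=-(\kappa+\kappa^2)(x\cdot p)^2+2\kappa(x\cdot p)(x\cdot g)\\&\le-\kappa(x\cdot p)^2+(x\cdot g)^2.\end{aligned}$$

Average over $g$, using $\mathbf E(x\cdot p)^2\ge(x\cdot y)^2$ and $\mathbf E(x\cdot g)^2\le1/n$. $\square$

**Theorem 3.5** *The expected number of rescalings in Algorithm 1 is at most $25n(1+\ln(1/\rho_0))$.*

**Proof.** Let $\Psi=\ln\rho-\Phi/12$. Condition on a state in which step 2 has failed, so that $\rho<\sigma$. Lemma 3.2(c) gives $V(P(g))\le\sigma/2$. Hence $\bar a_i\cdot x\ge-\sigma$ for all $i$, and Lemma 3.3 applies with $h=\max\{\sigma,\max_i\bar a_i\cdot x\}$.

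By Lemma 3.2(b), $\mathbf E(z\cdot P(g))^2\ge1/(2n)$. Put $r=\max\{0,\|y\|-\sigma/2\}$. Since $\|x-P(g)\|\le\sigma/2$, we obtain

$$\mathbf E(z\cdot x)^2\ge\frac{0.49}n,\qquad\mathbf E(x\cdot y)^2\ge r^4,\qquad\mathbf Eh\le r+2\sigma+2\sqrt{\frac{\ln2m}n}.$$

The second bound is Jensen's inequality. The third is Lemma 3.1, applied to the functions $\bar a_i\cdot(P(g)-y)$ and the zero function. By Lemmas 3.3 and 3.4, the expected change in $\Psi$ is at least

$$\frac{0.18}n-\frac1{12n}-\Big(4\sigma r-\frac{r^4}{24}\Big)-8\sigma^2-8\sigma\sqrt{\frac{\ln2m}n}.$$

The term in parentheses is largest at $r^3=24\sigma$, so it is at most $9\sigma^{4/3}\le0.008/n$. The last two terms are at most $0.001/n$ and $0.04/n$. The expected change is therefore at least $1/(25n)$.

Initially $\Psi\ge\ln\rho_0-1$, and always $\Psi\le0$. If $M$ is the number of rescalings, it follows that $\mathbf E\min\{M,t\}\le25n(1+\ln(1/\rho_0))$ for every $t$. Let $t\to\infty$. $\square$

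For Algorithm 2 we measure progress over a whole epoch.

**Lemma 3.6** *If an epoch starts with radius $0<\rho\le cn^{-3/2}$ and ends with radius $\rho'$, then $\mathbf E\ln\rho'\ge\ln\rho+2^{-12}$.*

**Proof.** Index the iterations by $t=0,\dots,N-1$, and let $T_t=I+\nu d_td_t^T$. Note that $x_t^\pm=w_{t+1}\pm d_t$. Let $p_t^\pm=P(w_t\pm g_t)$ be the exact proximal points, and put $v_t=\max_\pm V(p_t^\pm)$. Let $\zeta_0$ be a center at the start of the epoch, and define $\zeta_{t+1}=T_t^{-1}\zeta_t$ and $z_t=\bar\zeta_t$. Then $z_t$ is feasible for the matrix of iteration $t$. Set $R=2\sqrt N=200\sqrt n$.

*Sizes.* Lemma 3.2(c) gives $V(p^\pm_t)^2/\sigma^2\le\frac12(\|w_t\pm g_t\|^2-\|p_t^\pm\|^2)$. Adding the two inequalities,

$$\Big\|\frac{p_t^++p_t^-}2\Big\|^2+\frac{v_t^2}{\sigma^2}\le\|w_t\|^2+1.$$

Suppose $\|w_t\|^2\le2t$. Then $p_t^\pm$ and $x_t^\pm$ have length at most $R$. Since $\sigma R=O(c)$, we get $\|w_{t+1}\|^2+v_t^2/\sigma^2\le\|w_t\|^2+2$. By induction these bounds hold throughout the epoch, and

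$$\sum_tv_t^2\le2N\sigma^2.\tag1$$

The functions $(p_t^+-p_t^-)/2$ and $(\|p_t^+\|-\|p_t^-\|)/2$ of $g_t$ are odd and 1-Lipschitz. In particular $\|d_t\|\le2$. Note also that $d_t\cdot w_{t+1}=(\|x_t^+\|^2-\|x_t^-\|^2)/4$. Let $h_t=\max_i|\bar a_i\cdot d_t|$, taken over the current rows. Allowing for the error $\sigma/2$, Lemma 3.1 gives, conditionally on the past,

$$\mathbf E(z_t\cdot d_t)^2\le\frac4n,\qquad\mathbf E(d_t\cdot w_{t+1})^2\le\frac{4R^2}n,\qquad\mathbf Eh_t^2=O\Big(\frac{\ln2m}n\Big).\tag2$$

*The rows.* Every current row $a$ satisfies $\bar a\cdot(w_{t+1}\pm d_t)\ge-v_t-\sigma/2$. Hence

$$\|T_t\bar a\|\le1+2\nu(\bar a\cdot d_t)^2\le1+\ell_t+2\nu h_t\,\bar a\cdot w_{t+1},\qquad\text{where }\ \ell_t=2\nu h_t(v_t+\sigma/2).$$

Define $\Lambda_0=1$, $b_0=0$, and

$$\Lambda_{t+1}=(1+\ell_t)\Lambda_t,\qquad b_{t+1}=T_t^{-1}\big(b_t+2\nu h_tw_{t+1}/\Lambda_{t+1}\big).$$

Follow a row through the epoch, with $\|a^{(0)}\|=1$ and $a^{(t+1)}=T_ta^{(t)}$. Induction on $t$ gives $\|a^{(t)}\|\le\Lambda_t(1+a^{(t)}\cdot b_t)$. Since $a^{(N)}\cdot\zeta_N\ge\rho$, we conclude that

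$$a^{(N)}\cdot(\zeta_N+\rho b_N)\ge\rho\,\|a^{(N)}\|/\Lambda_N.$$

Moreover $\|b_N\|\le4\nu NR=800n^{3/2}$. Thus

$$\ln\rho'\ge\ln\rho-\ln\Lambda_N-\ln(\|\zeta_N\|+800c).\tag3$$

By (1), (2) and Cauchy–Schwarz, $\mathbf E\ln\Lambda_N\le\mathbf E\sum_t\ell_t=O(\sigma\sqrt{n\ln2m})=O(c)$.

*The center.* It remains to show that $\zeta_t$ shrinks. Write $T_t^{-1}=I-\kappa_td_td_t^T$, where $\kappa_t=\nu/(1+\nu\|d_t\|^2)$, and let $L_t=\|T_t^{-1}z_t\|$. Then

$$1-\nu(z_t\cdot d_t)^2\le L_t\le e^{-\nu(z_t\cdot d_t)^2/2},\qquad z_t=L_tz_{t+1}+\kappa_t(z_t\cdot d_t)d_t.\tag4$$

So $\|\zeta_N\|\le e^{-Y/2}$, where $Y=\nu\sum_t(z_t\cdot d_t)^2$.

Lemma 3.2(b) gives $z_t\cdot(w_{t+1}\pm d_t)\ge z_t\cdot(w_t\pm g_t)-\sigma/2$ for both signs. It follows that

$$|z_t\cdot d_t|\ge|z_t\cdot g_t|-z_t\cdot(w_{t+1}-w_t)-\sigma/2.\tag5$$

Summation by parts gives

$$\sum_tz_t\cdot(w_{t+1}-w_t)=z_N\cdot w_N+\sum_t(z_t-z_{t+1})\cdot w_{t+1}.$$

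By (4) and (2), each term of the last sum has expectation at most $8\nu R/n$. The left side therefore has expectation at most $9R=0.18N/\sqrt n$. As $\mathbf E|z_t\cdot g_t|\ge\sqrt{2/(\pi n)}$, inequality (5) yields $\mathbf E\sum_t|z_t\cdot d_t|\ge N/(2\sqrt n)$.

By Cauchy–Schwarz, $\mathbf E\sqrt Y\ge1/2$, while $\mathbf EY\le4$ by (2). The Paley–Zygmund inequality now gives $Y\ge1/16$ with probability at least $1/64$. On that event $\|\zeta_N\|\le e^{-1/32}$, and always $\|\zeta_N\|\le1$. Substituting in (3), we find $\mathbf E\ln\rho'\ge\ln\rho+2^{-11}-O(c)$. This proves the lemma for small $c$. $\square$

**Theorem 3.7** *The expected number of rescalings in Algorithm 2 is $O(n\log(2/\rho_0))$.*

**Proof.** An epoch is run only after step 2 has failed, and then Lemma 3.6 applies. Since $\ln\rho\le0$, the stopping argument of Theorem 3.5 bounds the expected number of epochs by $2^{12}\ln(1/\rho_0)$. $\square$

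**Theorem 3.8** *Algorithm 2 finds a solution in expected time $O(mn^{5/2}\log^2(mn)\log(2/\rho_0))$. If $\ln(2m)\le\sqrt n$, the same holds for Algorithm 1 with $n^{11/4}$ in place of $n^{5/2}$.*

**Proof.** By Lemma 3.2(d), an improvement takes $O(\sigma^{-1}\sqrt{\log m}\,\log(mn))$ steps of cost $O(mn)$. Averaged over the rescalings between two of its calls, the perceptron costs no more than this. Updating $A$ costs $O(mn)$. We store $B$ as a list of its factors and apply each once, at the end, in time $O(n)$. Now apply Theorems 3.5 and 3.7. $\square$

## 4 The Tolerance of the Original Algorithm

With tolerance $\sigma$, an iteration of the algorithm of [8] has three phases.

1. Starting from $x=0$, add $\bar a$ to $x$ for some row with $a\cdot x\le0$, at most $1/\sigma^2$ times.
2. Starting from a uniform unit vector $g$, project $x$ onto $a^\perp$ for some row with $\bar a\cdot\bar x<-\sigma$, until no such row remains. Restart if $x=0$ or if $(\ln n)/\sigma^2$ projections do not suffice.
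3. Multiply $A$ and $B$ on the right by $I+\bar x\bar x^T$.

The algorithm stops if $Ax\ge0$ after either of the first two phases. The choice among eligible rows is left open, and the analysis in [8] covers every choice.

Let $\Pi=I-\mathbf 1\mathbf 1^T/n$ and $U_0=\Pi+n^{-8}\,\mathbf 1\mathbf 1^T/n$. Our input has the rows $f^TU_0$, for all nonzero $f\in\{0,1,\dots,n^6\}^n$ with at most three nonzero entries. There are $O(n^{21})$ rows, and the point $\mathbf 1$ shows that $\rho_0\ge n^{-9}$. The feasible region is a thin cone over a simplex.

We will steer each random start to a vertex direction of this simplex. The rescalings then stretch the rows faster than they shorten the center, and the cone gets thinner. For positive weights $\omega_1,\dots,\omega_n$ with sum $S$, let

$$K(\omega)=\mathrm{diag}(\omega)-\omega\omega^T/S,\qquad\text{so that}\qquad f^TK(\omega)f=\min_t\sum_j\omega_j(f_j-t)^2.$$

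With $e_l$ denoting a coordinate vector, direct expansion gives

$$K(\omega+\Delta e_l)=K(\omega)+\frac{S\Delta}{S+\Delta}\,vv^T,\qquad v=e_l-\omega/S.\tag6$$

Suppose that $W$ is an $n\times n$ matrix and

$$\mathbf 1^TW=0,\qquad\|WW^T-K(\omega)\|\le n^{-2},\qquad1=\omega_l\le\omega_j\le5\ \text{ for all }j.\tag7$$

Then $W$ has rank $n-1$, and its nonzero singular values lie in $[1-o(1),3]$. If $f$ has at most three nonzero entries, then $\|W^Tf\|^2=(1+o(1))\sum_j\omega_jf_j^2$. All asymptotic notation in this section is uniform as $n\to\infty$.

The next lemma uses the familiar fact that many short projections can turn a vector while barely shortening it (see, e.g., [13]). The difficulty is that our projections must not be too short, and must end exactly on a prescribed ray. The proof is in the appendix.

**Lemma 4.1** *Assume (7), and let $z$ be a unit vector in the kernel of $W$. With probability $1-e^{-\Omega(n^{0.02})}$, a uniform unit vector $g$ has $z\cdot g=o(1)$ and begins a sequence $g=x_0,\dots,x_k$, with $k\le n^{1.2}$, such that:*

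*(a) each $x_{i+1}$ is the projection of $x_i$ onto $a^\perp$, where $a=W^Tf$ for some $f\ge0$ with at most three nonzero entries, and $\bar a\cdot x_i\le-2n^{-2/3}$;*

*(b) $\|x_k\|=1-o(1)$, and $Wx_k=h(e_l-\omega/S)$ for a scalar $h=1+o(1)$.*

**Theorem 4.2** *Let $4/n\le\sigma\le n^{-2/3}$. There is a rule for choosing eligible rows under which, with probability $1-o(1)$, the algorithm of [8] does not solve the above input within $\exp(n^{0.01})$ iterations.*

**Proof.** Let $U=U_0B$ and $W=\Pi B$, and let $z$ be the unit vector along $B^{-1}\mathbf 1$. We maintain weights $\omega$, with minimum $\mu$, such that

$$\max_j\omega_j\le5\mu,\qquad\|WW^T-K(\omega)\|\le n^{-2}\mu,\qquad\|U-W\|\le n^{-6}\sqrt\mu.\tag8$$

Initially $\omega=\mathbf 1$. Within an iteration we scale so that $\mu=\omega_l=1$, which gives (7). By a union bound, we may assume that the conclusion of Lemma 4.1 holds whenever we invoke it.

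The even moments of $\sqrt n\,z\cdot g$ are at most those of a standard Gaussian, so $\mathbf E\exp(n(z\cdot g)^2/40)\le e^{1.1/40}$. By the maximal inequality for nonnegative supermartingales, with probability at least $1-e^{-n/40}$ we also have

$$\sum_{s<t}(z_s\cdot g_s)^2\le1+1.1\,t/n\qquad\text{for all }t,\tag9$$

where $s$ indexes iterations.

*The first phase fails.* The first update gives $\|x\|=1$, and we keep $\|x\|\ge1/10$ from then on. As $x$ is a sum of at most $n^2$ unit rows, both $|z\cdot x|$ and $\|(U-W)x\|$ are $O(n^{-4})$. So $Wx$ has length at least $0.09$. Its entries sum to zero, so one of them is at most $-0.04/n$. The corresponding row $u_j$ of $U$ is strictly violated.

Choose $u_j$ unless $\|x+\bar u_j\|<1/10$. In that case choose $a=u_j+u_i$ for any $i\ne j$. By (8), $0.4\le\bar a\cdot\bar u_j\le0.92$, so $\bar a\cdot x<0$ and $\|x+\bar a\|\ge0.3$.

*The second phase fails.* Take the sequence from Lemma 4.1. Scale each $f$ to have largest entry $n^6$, round it to an integer vector, and use the corresponding row of $A$. Each unit normal changes by $O(n^{-6})$. Projections do not increase distances, so the actual iterates stay within $n^{-4}$ of the $x_i$. Every chosen row is therefore eligible, and there are fewer than $1/\sigma^2$ projections.

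For every $f\ge0$ with at most three nonzero entries, Cauchy–Schwarz gives

$$f\cdot Wx_k\ge-\frac{h\,(f\cdot\omega)}S\ge-\frac{\sqrt{15}+o(1)}n\,\|W^Tf\|.$$

Since $\sqrt{15}<4$, the phase ends here. Its output is infeasible, because $(Wx_k)_j\le-1/(6n)$ for $j\ne l$.

*The invariant is restored.* The rescaling adds $3(W\bar x)(W\bar x)^T$ to $WW^T$. By (6), up to an error $O(n^{-4})\mu$, this has the same effect as multiplying the least weight $\omega_l$ by some factor $4+o(1)$. We update $\omega$ in this way, which preserves the first part of (8). The sum $S$ grows by at least $\mu$ in each iteration. Hence the accumulated error is $O(n^{-4})S=O(n^{-3})\mu$, which gives the second part. The product of the weights grows by a factor of at least $3.9$ each time, so

$$\sqrt{\mu_t}\ge e^{0.68\,t/n}/\sqrt5.$$

For the third part, let $u=\mathbf 1/\sqrt n$, so that $\|U-W\|=n^{-8}\|B^Tu\|$. Write

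$$B^Tu=\alpha z+W^Tb,\qquad\alpha=1/\|B^{-1}u\|,\qquad b\perp\mathbf 1.$$

Initially $\alpha=1$ and $b=0$. A rescaling multiplies $\alpha$ by

$$\big(1-\tfrac34(z\cdot\bar x)^2\big)^{-1/2}\le\exp\big(0.4(z\cdot g)^2+n^{-2}\big),$$

since $z\cdot x_k=z\cdot g=o(1)$ and $\|x_k\|=1-o(1)$. By (9), $\alpha_t\le2e^{t/(2n)}$, and so $\alpha_t/\sqrt{\mu_t}\le5e^{-t/(6n)}$.

Let primes denote values after the rescaling $T=I+\bar x\bar x^T$. Then $W'^T(b'-b)$ is the component of $\alpha Tz$ orthogonal to $z'$, and has length at most $2\alpha$. Thus $\|b'-b\|\le3\alpha/\sqrt\mu$. Summing the geometric series gives $\|b\|=O(n)$ at all times. Hence $\|B^Tu\|=O(n)\sqrt\mu$, which gives the third part of (8). $\square$

The outputs of the second phase have length $1-o(1)$, so the proof also applies to the rescaling $I+xx^T$ of Algorithm 1. At $\sigma=n^{-3/4}/200$, then, the same rescaling rule succeeds on this input with proximal steps and can fail with projections. The theorem uses the freedom to choose among violated rows. We leave open what happens if the most violated row is always chosen.

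## References

[1] S. Agmon, The relaxation method for linear inequalities, *Canadian J. of Math.*, 6, 382–392, 1954.

[2] D. Amelunxen, M. Lotz, M. B. McCoy, and J. A. Tropp, Living on the edge: phase transitions in convex programs with random data, *Information and Inference*, 3(3), 224–294, 2014.

[3] K. Ball, E. A. Carlen, and E. H. Lieb, Sharp uniform convexity and smoothness inequalities for trace norms, *Invent. Math.*, 115, 463–482, 1994.

[4] A. Belloni, R. M. Freund, and S. Vempala, An efficient rescaled perceptron algorithm for conic systems, *Math. of Oper. Res.*, 34(3), 621–641, 2009.

[5] A. Blum, A. Frieze, R. Kannan, and S. Vempala, A polynomial-time algorithm for learning noisy linear threshold functions, *Algorithmica*, 22, 35–52, 1998.

[6] S. Chubanov, A polynomial projection algorithm for linear feasibility problems, *Math. Programming*, 153, 687–713, 2015.

[7] D. Dadush, L. A. Végh, and G. Zambelli, Rescaling algorithms for conic feasibility, *Math. of Oper. Res.*, 45(2), 732–754, 2020. arXiv:1611.06427.

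[8] J. Dunagan and S. Vempala, A simple polynomial-time rescaling algorithm for solving linear programs, *Math. Programming*, 114, 101–114, 2008.

[9] R. Hoberg and T. Rothvoss, An improved deterministic rescaling for linear programming algorithms, *Proceedings of IPCO*, 2017. arXiv:1612.04782.

[10] H. Jia, A. Laddha, Y. T. Lee, and S. Vempala, Reducing isotropy and volume to KLS: an $O^*(n^3\psi^2)$ volume algorithm, *Proceedings of STOC*, 2021.

[11] H. Jiang, Y. T. Lee, Z. Song, and S. C. Wong, An improved cutting plane method for convex optimization, convex-concave games, and its applications, *Proceedings of STOC*, 2020.

[12] S. Jiang, R. Kyng, and G. Zöcklein, Solving linear programs in truly matrix multiplication time, arXiv:2612.24403, 2026.

[13] E. Kopecká and A. Paszkiewicz, Strange products of projections, *Israel J. of Math.*, 219, 271–286, 2017.

[14] M. Ledoux, *The Concentration of Measure Phenomenon*, American Mathematical Society, 2001.

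[15] J.-J. Moreau, Proximité et dualité dans un espace hilbertien, *Bull. Soc. Math. France*, 93, 273–299, 1965.

[16] Y. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, 2004.

[17] J. Peña and N. Soheili, A deterministic rescaled perceptron algorithm, *Math. Programming*, 155, 497–510, 2016.

[18] N. Soheili and J. Peña, A smooth perceptron algorithm, *SIAM Journal on Optimization*, 22(2), 728–735, 2012.

[19] An improved rescaled perceptron algorithm for differentially private linear programming, arXiv:2612.27201, 2026.

## 5 Appendix

This appendix proves Lemma 4.1. Let $\delta=n^{-0.65}$ and $\theta=n^{-0.04}$. Let $H\sim n^{-0.49}$ and $\gamma\sim n^{-0.52}$ be integer multiples of $\delta$.

*Coordinates.* Put $G=WW^T$. We write each iterate as $x=W^T\xi+(z\cdot g)z$, so that $Wx=G\xi$. Let $\langle\xi\rangle=\omega\cdot\xi/S$.

At the start, choose $\xi$ with $\langle\xi\rangle=0$. Each $\xi_j$ is then a linear function of $g$ of norm $O(1)$. By Lemma 3.1, with the stated probability, $|z\cdot g|\le H$ and $|\xi_j|\le H$ for all $j$. Assume this from now on.

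We have $\sum_j\omega_j\xi_j^2=1+o(1)$ and $\sum_j\omega_j\xi_j=0$. So the negative coordinates contribute at least $1/(3H)$ to $\sum_j\omega_j|\xi_j|$. Those above $-2\gamma$ contribute at most $10n\gamma=o(1/H)$. Hence $\Omega(H^{-2})=\Omega(n^{0.98})$ coordinates are at most $-2\gamma$. Fix a set $J$ of $\lceil n^{0.95}\rceil$ of them, with $l\notin J$. Let $\eta=\sum_{i\in J}\omega_i/S=\Theta(n^{-0.05})$.

By (7), there is a vector $b$ with $\|b\|=O(n^{-2})$ and $G(e_l+b)=K(\omega)e_l=e_l-\omega/S$. Fix a parameter $h\in[1/2,2]$. We will raise every $\xi_j$ with $j\ne l$ to the *target* $2H+hb_j$.

Coordinates never decrease, and those other than $\xi_l$ stay in $[-H,3H]$. Since $\|x\|\le1$ implies $\|\Pi\xi\|\le1+o(1)$, we always have $\xi_l\le2$. So (7) gives throughout

$$(G\xi)_j=\omega_j(\xi_j-\langle\xi\rangle)+O(n^{-3/2}).\tag{10}$$

*Moves.* A *move* is a vector $p\ge0$ with $p_l=0$ and at most two nonzero entries. It is *admissible* if $p\cdot G(\xi+p)<0$. In that case the equation

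$$G_{ll}\,u^2+(G(\xi+2p))_l\,u+p\cdot G(\xi+p)=0$$

has a unique positive root $u$. We carry out the move by adding $f=p+ue_l$ to $\xi$. With $a=W^Tf$, the equation says that $a\cdot(x+a)=0$. So $x$ is replaced by its projection onto $a^\perp$. Moreover $\bar a\cdot x=-\|a\|$, and $\|x\|^2$ drops by $\|a\|^2$.

All our moves have $\delta/2\le\|p\|=O(H)$. The lower bound gives $\|a\|\ge\delta/4\ge2n^{-2/3}$, as required in (a). By (10), the linear coefficient in the equation is at least $-O(H)$, and the constant term is at least $-O(H^2)$. Hence $u=O(H)$. The values of $u$ sum to $O(1)$, since $\xi_l\le2$.

We will make $O(nH/\delta)=O(n^{1.16})$ moves of length $O(\delta)$, followed by $|J|$ further moves. At any point of this schedule, the total drop in $\|x\|^2$ is therefore

$$O(nH\delta+|J|H^2+H)=o(1).\tag{11}$$

*Stage 1.* For the levels $\lambda=-H+\delta,-H+2\delta,\dots,-\delta$ in turn, raise to $\lambda$ each $\xi_j\le\lambda-\delta$ with $j\ne l$, one coordinate per move. Omit the indices in $J$ once $\lambda>-\gamma$. Each raise lies in $[\delta,2\delta)$. The moves are admissible by (10), because $\langle\xi+p\rangle\ge0$. Afterwards $\xi_i=-\gamma$ for $i\in J$, and $\xi_j>-2\delta$ for $j\notin J\cup\{l\}$.

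*Stage 2.* Continue with the levels $\lambda=0,\delta,\dots,2H$ for the indices $j\notin J\cup\{l\}$. Whenever $\xi_j$ is raised by $s$, the same move raises a lowest coordinate $\xi_i$ with $i\in J$ by the amount $s'$ defined by

$$\omega_is'=(1+\theta)\,\eta\,\omega_js.$$

As $s'=o(\delta)$, the coordinates in $J$ stay within $\delta$ of one another. Let $\lambda-\Gamma$ be their weighted mean after a move. During this stage that mean has risen by at most $(1+\theta)(\lambda+2\delta)$. Since $\theta H+\delta=o(\gamma)$, we have $\gamma/2\le\Gamma\le3H$.

The coordinates outside $J\cup\{l\}$ exceed $\lambda-2\delta$, and $\xi_l\ge-H$. Hence $\lambda-\langle\xi+p\rangle\le\eta\Gamma+3\delta$, and (10) gives

$$\begin{aligned}p\cdot G(\xi+p)&\le\omega_js\,\big(\eta\Gamma+O(\delta)\big)-\omega_is'\big((1-\eta)\Gamma-O(\delta)\big)\\&=\omega_js\,\big(-(1-o(1))\,\theta\eta\Gamma+O(\delta)\big).\end{aligned}$$

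This is negative, because $\theta\eta\Gamma=\Omega(n^{-0.61})$.

Every $j\notin J\cup\{l\}$ is raised at the last level. There we send $\xi_j$ to its target instead of to $2H$, without changing $s'$. This alteration is $O(n^{-2})$ and is absorbed in the error terms above.

*Stage 3.* Fix $\Gamma$ at its final value, so that the coordinates in $J$ equal $2H-\Gamma+O(\delta)$. Go through $J$ in a fixed order. In each move, raise the current coordinate to its target and the next coordinate, if there is one, by $\Gamma/4$.

Throughout this stage, $2H-\langle\xi+p\rangle\le\eta\Gamma+O(\delta)=o(\Gamma)$. So the current coordinate contributes at most $o(\Gamma^2)$ to $p\cdot G(\xi+p)$, and the next one contributes at most $-\Gamma^2/8$. Every move before the last is therefore admissible.

Just before the last move, $\xi-2H\mathbf 1$ is within $o(1)$ of $\xi_le_l$. By (11), $\|x\|=1-o(1)$. Together with $\xi_l\ge-H$, this forces $\xi_l=1+o(1)$. For the last coordinate $j$, equation (10) now gives $(G(\xi+p))_j=-(1+o(1))\,\omega_j/S<0$. So the last move is admissible as well.

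*The choice of $h$.* The indices used in the moves do not depend on $h$. The amounts, and the roots $u$, depend on it continuously. So the final value of $\xi_l$ is a continuous function of $h\in[1/2,2]$, and it is always $1+o(1)$. By the intermediate value theorem, some $h=1+o(1)$ makes it equal to $2H+h(1+b_l)$. For this $h$ the final vector is $\xi=2H\mathbf 1+h(e_l+b)$, and so

$$Wx=G\xi=h(e_l-\omega/S).$$

With (11), this proves (b). $\square$
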